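\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{qcircuit}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\zero}{\mathbf{0}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Block encoding of one-pair semiseparable matrices\\ via a single comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a one-pair semiseparable matrix of order $N=2^n$ whose two real,
unit-norm generators can be loaded with error $\varepsilon$ by $n$-qubit circuits
of depth $O(\polylog N)$. Antonioli, Del~Corso and Van~Beeumen proved that $S$
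has a $(2\sqrt N,\,2n+2,\,2\sqrt2\,\varepsilon)$-block encoding of depth
$O(\polylog N)$. We give a short proof of their theorem, in which correctness of
the circuit is the evaluation of one inner product. Under the same hypotheses
the proof gives a $(2,\,n+3,\,2\sqrt2\,\varepsilon)$-block encoding, so the
factor $\sqrt N$ can be removed. Our circuit consists of a controlled loading of
the generators, a comparison of two indices, a swap, and the inverse of the
loading.
\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum algorithm usually receives a matrix as a block encoding, that is, as a
corner of a unitary circuit, divided by a subnormalization factor~\cite{GSLW19}.
The cost of the algorithm grows with this factor and with the cost of the
circuit, so one wants both to be small when the matrix has a short description.
Constructions of this kind are available for sparse matrices with regular
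patterns~\cite{CLVY24}, for matrices with arithmetic structure~\cite{SCC24}, and
for low-rank and hierarchical matrices~\cite{NKL22}.

One-pair, or generator-representable, semiseparable matrices are described by two
vectors $u$ and $v$. Antonioli, Del~Corso and Van~Beeumen~\cite[Theorem~5.1]{ADV26}
showed that if $u$ and $v$ have unit norm and can be loaded in polylogarithmic
depth, then the matrix has a block encoding of polylogarithmic depth with
subnormalization $2\sqrt N$. Their proof, the only one we know of, creates all the
products $u_iv_j$ as amplitudes. It then follows them through a controlled swap,
two families of cyclic shifts and a family of bit flips until they reach the
leading block. They ask whether a construction that works from the generators,
without a factorization, can avoid the factor $\sqrt N$~\cite[Section~7]{ADV26}.

We prove their theorem without moving any entries into place. We load only one
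generator and obtain the other by running its loading circuit backwards. Each
product then appears in its correct row and column from the start, and a
comparison of the two indices decides whether to keep it. The subnormalization is
$2$, which answers the question above. The circuit uses the loading routines in
controlled and in inverted form. Both forms are obtained gate by gate from the
given circuits, so no hypothesis is added.

The ingredients have clear precedents. Reading matrix entries as overlaps of
prepared states is standard~\cite{GSLW19}, and the sequence ``prepare, swap,
unprepare'' is used for low-rank matrices in~\cite[Lemma~B.7]{NKL22}. The closest
circuit we know is due to Low~\cite{Low26}, who encodes a triangular integration
matrix by preparing a uniform index, flagging an inequality, swapping and
unpreparing. The branch qubit is that of a two-term linear combination of
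unitaries~\cite{CW12}, and our comparator is a variant of the ripple-carry
comparator of Cuccaro, Draper, Kutin and Moulton~\cite{CDKM04}. The division into
two triangular branches and the use of the Frobenius norm for the error come
from~\cite{ADV26}. What we add is the observation that putting the generators in
place of the uniform states encodes a one-pair matrix with constant
subnormalization.

Sections~\ref{sec:prelim} and~\ref{sec:semisep} fix the definitions, and
Section~\ref{sec:blocks} builds the two operators we need.
Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:unsym}
treats unsymmetric matrices, Section~\ref{sec:comparison} compares the encodings,
and Section~\ref{sec:concl} concludes.

\section{Quantum computing preliminaries}\label{sec:prelim}

\paragraph{Notation}
Throughout, $N=2^n$ with $n\ge1$. The basis states of an $n$-qubit register are
$\ket a$, $0\le a<N$, and $a_k$ is the binary digit of $a$ of weight $2^k$. We
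write $\oplus$ for addition modulo $2$, and $[a>b]$ for the bit that equals $1$
exactly when $a>b$. A star denotes the conjugate transpose.

\paragraph{Gates}
Circuits are made of one- and two-qubit gates. We also allow gates on three
qubits, such as the controlled swap C-SWAP. Each of these is an exact product of a
bounded number of one- and two-qubit gates on the same qubits~\cite{Bar95}, so
this changes depths only by a constant factor. As in~\cite{ADV26}, a
\emph{state-preparation routine} for a unit vector $z\in\CC^N$ is an $n$-qubit
circuit that maps $\ket{0^n}$ to $z$.

\paragraph{Block encodings}
We use the usual definition~\cite{GSLW19}.

\begin{definition}
The \emph{leading block} of a unitary $U$ on $m+n$ qubits is the $N\times N$
matrix $B$ with entries $B_{ij}=\bra{0^m,i}U\ket{0^m,j}$. We call $U$ an
\emph{$(\alpha,m,\delta)$-block encoding} of $A$ if
$\norm{A-\alpha B}_2\le\delta$.
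\end{definition}

\section{Semiseparable matrices}\label{sec:semisep}

\begin{definition}
The \emph{one-pair matrix} with generators $u,v\in\R^N$ is the symmetric matrix
$S=S(u,v)$ with entries
\[
  S_{ij}=\begin{cases}u_iv_j,& i\le j,\\ v_iu_j,& i>j,\end{cases}
  \qquad 0\le i,j<N .
\]
\end{definition}

The inverses of nonsingular irreducible symmetric tridiagonal matrices are the
classical examples; see~\cite{VVM08}. We use nothing about these matrices beyond
the definition.

\section{Building blocks}\label{sec:blocks}

Our circuit acts on basis states $\ket{g,f,c,a,b}$. Here $g$ is a \emph{work}
qubit, $f$ is a \emph{flag} qubit, $c$ is a \emph{branch} qubit, $a$ is an
$n$-qubit \emph{generator} register and $b$ is the $n$-qubit \emph{system}
register. The first $n+3$ qubits are the ancillas, and $\ket{\zero,j}$ is the
state with all ancillas zero and $b=j$.

\subsection{The permutation $P$ and its circuit}

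\begin{lemma}\label{lem:P}
There is a circuit $P$ of $5n+3$ gates such that, for all $f,c,a,b$,
\begin{equation}\label{eq:P}
  P\ket{0,\,f,\,c,\,a,\,b}=\ket{0,\ f\oplus c\oplus[a>b],\ 1-c,\ b,\ a}.
\end{equation}
\end{lemma}

\begin{proof}
For $k=0,1,\dots,n-1$ in this order, swap the work qubit with the qubit holding
$a_k$ if $a_k\ne b_k$. This takes two gates: a CNOT replaces $b_k$ by
$a_k\oplus b_k$, and that qubit controls a C-SWAP. At the end the work qubit
holds the digit of $a$ at the most significant position where $a$ and $b$ differ,
and it still holds $0$ if $a=b$. So it holds $[a>b]$. Add it to the flag with a
CNOT, and undo the first $2n$ gates. Finally add $c$ to the flag, flip $c$, and
exchange the two registers with $n$ swaps.
\end{proof}

\subsection{The loading operator $W$}

Let $w^{(0)},w^{(1)}\in\CC^N$ be unit vectors with state-preparation routines of
depth at most $D$, where $D\ge1$. The operator $W$ applies a Hadamard gate $H$ to
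the branch qubit and then, for $c=0,1$, runs the routine for $w^{(c)}$ on the
generator register, controlled on the branch qubit being $c$. Thus
\begin{equation}\label{eq:W}
  W\ket{\zero,j}=\frac1{\sqrt2}\sum_{c,a}w^{(c)}_a\ket{0,\,0,\,c,\,a,\,j}.
\end{equation}
A routine has at most $nD$ gates, and we control it by controlling each gate.
Hence $W$ has $O(nD)$ gates. So does $W^*$, which consists of the inverse gates in
reverse order.

\section{Block encoding of semiseparable matrices}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $N=2^n$ and $u,v\in\R^N$. Assume that
\begin{enumerate}
\item $\norm u_2=\norm v_2=1$;
\item state-preparation routines are given for unit vectors
  $\tilde u,\tilde v\in\CC^N$ with $\norm{u-\tilde u}_2\le\varepsilon$ and
  $\norm{v-\tilde v}_2\le\varepsilon$;
\item these routines have depth at most $D$, where $D\ge1$.
\end{enumerate}
Then $S(u,v)$ has
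\begin{enumerate}
\item[\rm(a)] a $(2,\,n+3,\,2\sqrt2\,\varepsilon)$-block encoding on $2n+3$
  qubits, and
\item[\rm(b)] a $(2\sqrt N,\,2n+2,\,2\sqrt2\,\varepsilon)$-block encoding on
  $3n+2$ qubits,
\end{enumerate}
each implemented by a circuit of depth $O(nD)$. In particular, the depth is
$O(\polylog N)$ when $D=O(\polylog N)$.
\end{theorem}

Part~(b), with $D=O(\polylog N)$, is the main theorem of~\cite{ADV26}. We obtain
it from part~(a) by deliberately shrinking the leading block.

\subsection{Idea of the construction}

Start with $\ket j$ in the system register, load $u$ into the generator register,
swap the two registers, and project the generator register onto $v$. The
amplitude of $\ket i$ in the result is $u_iv_j$. During this process the two
indices $i$ and $j$ are present side by side, so we can compare them and discard
the terms with $i>j$. This leaves the upper triangle of $S$, with no loss in
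scale. Exchanging the roles of $u$ and $v$, and keeping $i>j$ instead, gives the
rest of $S$. The branch qubit runs both cases at once, at the price of a factor
$2$. Figure~\ref{fig:circuit} shows the circuit.

\begin{figure}[ht]
\[
\hspace{6em}
\Qcircuit @C=1.1em @R=0.8em {
\lstick{\text{flag }\ket{0}} & \qw & \qw & \targ & \targ & \qw & \qw & \qw \\
\lstick{\text{branch }\ket{0}} & \qw & \multigate{1}{W} & \qw & \ctrl{-1}
  & \gate{X} & \multigate{1}{W^*} & \qw \\
\lstick{\text{generator }\ket{0^n}} & {/}\qw & \ghost{W}
  & \multigate{1}{[a>b]}\qwx[-2] & \qw & \qswap & \ghost{W^*} & \qw \\
\lstick{\text{system }\ket{j}} & {/}\qw & \qw & \ghost{[a>b]} & \qw
  & \qswap\qwx & \qw & \qw
}
\]
\caption{The circuit $U=W^*PW$. The work qubit of the comparison is not drawn.}
\label{fig:circuit}
\end{figure}

\subsection{Assembly and proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
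Take $w^{(0)}=\tilde u$ and $w^{(1)}=\tilde v$, and set
\[
  U=W^*PW .
\]
By Section~\ref{sec:blocks}, $U$ has $O(nD)$ gates, hence depth $O(nD)$.

\emph{The leading block.}
The entry $B_{ij}=\bra{\zero,i}U\ket{\zero,j}$ is the inner product of
$W\ket{\zero,i}$ with $PW\ket{\zero,j}$. By \eqref{eq:W} and \eqref{eq:P},
\begin{align*}
  W\ket{\zero,i}&=\frac1{\sqrt2}\sum_{c',a'}w^{(c')}_{a'}
     \ket{0,\ 0,\ c',\ a',\ i},\\
  PW\ket{\zero,j}&=\frac1{\sqrt2}\sum_{c,a}w^{(c)}_{a}
     \ket{0,\ c\oplus[a>j],\ 1-c,\ j,\ a}.
\end{align*}
The two sums have exactly one basis state in common, given by $a=i$, $a'=j$,
$c=[i>j]$ and $c'=1-c$. Therefore
\begin{equation}\label{eq:block}
  2B_{ij}=w^{(c)}_i\,\overline{w^{(1-c)}_j}=
  \begin{cases}
    \tilde u_i\,\overline{\tilde v_j},& i\le j,\\
    \tilde v_i\,\overline{\tilde u_j},& i>j.
  \end{cases}
\end{equation}

\emph{The error.}
Since $\norm{pq^*}_F=\norm p_2\norm q_2$ for all vectors $p,q$, the matrix
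\begin{equation}\label{eq:E}
  E=uv^*-\tilde u\tilde v^*=(u-\tilde u)v^*+\tilde u(v-\tilde v)^*
  \qquad\text{satisfies}\qquad \norm E_F\le2\varepsilon .
\end{equation}
By \eqref{eq:block}, and because $u$ and $v$ are real, the $(i,j)$ entry of
$S-2B$ is $E_{ij}$ for $i\le j$ and $\overline{E_{ji}}$ for $i>j$. Each entry of
$E$ is used at most twice, so
\[
  \norm{S-2B}_2\le\norm{S-2B}_F\le\sqrt2\,\norm E_F\le2\sqrt2\,\varepsilon .
\]
This proves (a).

\emph{Rescaling.}
Add $n-1$ idle ancillas, for a total of $2n+2$. These qubits and the work qubit
start in $\ket{0^n}$ and are again in $\ket{0^n}$ after $U$. Now apply $H$ to each
of them. The leading block becomes $\bra0H\ket0^n\,B=B/\sqrt N$, and $2\sqrt N$
times this block is again $2B$. This proves (b).
\end{proof}

The scalar case $n=0$ of part~(b) follows from the same computation, with the work
qubit and the comparison omitted.

\section{The unsymmetric case}\label{sec:unsym}

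Let $u,v,x,y\in\R^N$ be nonzero, with $u_iv_i=x_iy_i$ for all $i$. The unsymmetric
one-pair matrix $S(u,v,x,y)$ has entries $x_iy_j$ for $i\le j$ and $v_iu_j$ for
$i>j$. To encode it, we use different loading operators on the two sides of $P$.

\begin{theorem}\label{thm:unsym}
Put $\omega_0=\norm x_2\norm y_2$, $\omega_1=\norm u_2\norm v_2$ and
$\alpha=\omega_0+\omega_1$. Assume that state-preparation routines of depth at
most $D$, where $D\ge1$, are given for unit vectors
$\tilde u,\tilde v,\tilde x,\tilde y$, each within Euclidean distance
$\varepsilon$ of the corresponding normalized generator. Then $S(u,v,x,y)$ has an
$\bigl(\alpha,\,n+3,\,2\sqrt{\omega_0^2+\omega_1^2}\,\varepsilon\bigr)$-block
encoding of depth $O(nD)$.
\end{theorem}

\begin{proof}
Build $W_1$ and $W_2$ as we built $W$, with a rotation in place of $H$, so that on
the branch qubit and the generator register they prepare, respectively,
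\[
  \sqrt{\omega_0/\alpha}\,\ket0\otimes\tilde x
  +\sqrt{\omega_1/\alpha}\,\ket1\otimes\tilde v
  \qquad\text{and}\qquad
  \sqrt{\omega_0/\alpha}\,\ket1\otimes\tilde y
  +\sqrt{\omega_1/\alpha}\,\ket0\otimes\tilde u .
\]
Let $B$ be the leading block of $W_2^*PW_1$. The same single basis state
contributes as in \eqref{eq:block}, so $\alpha B_{ij}$ equals
$\omega_0\tilde x_i\overline{\tilde y_j}$ for $i\le j$ and
$\omega_1\tilde v_i\overline{\tilde u_j}$ for $i>j$. By \eqref{eq:E}, applied to
each pair of normalized generators, the errors on these two disjoint sets of
entries have Frobenius norms at most $2\omega_0\varepsilon$ and
$2\omega_1\varepsilon$. Adding their squares gives the bound.
\end{proof}

The rescaling step of Section~\ref{sec:proof} turns this into the encoding
of~\cite[Theorem~6.1]{ADV26}, which has subnormalization $\alpha\sqrt N$ and
$2n+2$ ancillas.

\section{Comparison with other encodings}\label{sec:comparison}

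Table~\ref{tab:comparison} compares the two circuits for unit-norm generators.
The circuit of~\cite{ADV26} first stores the entries of $S$ in a state of $2n$
qubits and then converts that state into an operator. The conversion is the source
of both the factor $\sqrt N$ and the third $n$-qubit register. In our circuit the
input register carries the column index throughout the comparison, and no
conversion is needed.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
 & \cite[Theorem~5.1]{ADV26} & Theorem~\ref{thm:main}(a)\\
\hline
subnormalization & $2\sqrt N$ & $2$\\
ancillas & $2n+2$ & $n+3$\\
error & $2\sqrt2\,\varepsilon$ & $2\sqrt2\,\varepsilon$\\
depth & $O(n^3+D)$ & $O(nD)$\\
calls to each routine & one, uncontrolled & two, controlled, one inverted\\
\hline
\end{tabular}
\caption{The two encodings, with state-preparation routines of depth $D$.}
\label{tab:comparison}
\end{table}

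The last two rows show what the improvement costs. The earlier circuit runs each
routine once and only forwards, and its depth bound is the smaller one when $D$ is
much larger than $n^2$. In the other direction, one ancilla of ours can be saved
by using the ancilla-free comparator of Vandaele~\cite[Theorem~2]{Van26}. We used
Lemma~\ref{lem:P} instead to keep the proof elementary.

The constant $2$ is within a factor of two of the best subnormalization valid for
all unit-norm generators. Indeed, $S(u,u)=uu^*$ has norm $1$, so an exact encoding
of it needs $\alpha\ge1$. The constant need not be close to optimal for an
individual matrix, since $\norm{S(u,v)}_2$ can be much smaller than
$\norm u_2\norm v_2$. For comparison, the hierarchical scheme of~\cite{NKL22}
gives subnormalization $O(\log N)$ on this class, as explained
in~\cite[Section~7]{ADV26}, and it requires access to portions of the generators
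and to their norms.

\section{Conclusions}\label{sec:concl}

Given state-preparation circuits for its two unit-norm generators, a one-pair
matrix is block-encoded by conjugating a simple permutation with the operator that
loads them. One inner product identifies the leading block. This proves the
theorem of Antonioli, Del~Corso and Van~Beeumen and lowers its subnormalization
from $2\sqrt N$ to $2$. The argument depends on the existence of global
generators, and we have not addressed semiseparable matrices that lack them.

\begin{thebibliography}{99}

\bibitem{ADV26}
G.~Antonioli, G.~M. Del~Corso, and R.~Van~Beeumen,
\emph{Block encoding of semiseparable matrices via their generators},
arXiv preprint, October 2026.

\bibitem{Bar95}
A.~Barenco, C.~H. Bennett, R.~Cleve, D.~P. DiVincenzo, N.~Margolus, P.~Shor,
T.~Sleator, J.~A. Smolin, and H.~Weinfurter,
\emph{Elementary gates for quantum computation},
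Phys. Rev. A, 52 (1995), pp.~3457--3467.

\bibitem{CLVY24}
D.~Camps, L.~Lin, R.~Van~Beeumen, and C.~Yang,
\emph{Explicit quantum circuits for block encodings of certain sparse matrices},
SIAM J. Matrix Anal. Appl., 45 (2024), pp.~801--827.

\bibitem{CW12}
A.~M. Childs and N.~Wiebe,
\emph{Hamiltonian simulation using linear combinations of unitary operations},
Quantum Inf. Comput., 12 (2012), pp.~901--924.

\bibitem{CDKM04}
S.~A. Cuccaro, T.~G. Draper, S.~A. Kutin, and D.~P. Moulton,
\emph{A new quantum ripple-carry addition circuit},
arXiv:quant-ph/0410184, 2004.

\bibitem{GSLW19}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe,
\emph{Quantum singular value transformation and beyond: exponential improvements
for quantum matrix arithmetics},
in Proceedings of the 51st ACM Symposium on Theory of Computing, 2019,
pp.~193--204.

\bibitem{Low26}
G.~H. Low,
\emph{Multivariate quantum signal processing},
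arXiv:2610.01125, 2026.

\bibitem{NKL22}
Q.~T. Nguyen, B.~T. Kiani, and S.~Lloyd,
\emph{Block-encoding dense and full-rank kernels using hierarchical matrices:
applications in quantum numerical linear algebra},
Quantum, 6 (2022), 876.

\bibitem{SCC24}
C.~S\"underhauf, E.~Campbell, and J.~Camps,
\emph{Block-encoding structured matrices for data input in quantum computing},
Quantum, 8 (2024), 1226.

\bibitem{Van26}
V.~Vandaele,
\emph{Asymptotically optimal quantum circuits for comparators and incrementers},
arXiv:2603.12917, 2026.

\bibitem{VVM08}
R.~Vandebril, M.~Van~Barel, and N.~Mastronardi,
\emph{Matrix Computations and Semiseparable Matrices, Vol.~I: Linear Systems},
Johns Hopkins University Press, Baltimore, 2008.

\end{thebibliography}
\end{document}
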